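# Euclidean hub-and-spoke networks with flow-dependent costs and limited transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the design of a planar hub-and-spoke network in which trips follow a given origin-destination density, each backbone link is charged a concave function of its flow, and a trip may use at most $m$ links. No topology is prescribed. For every concave cost and every fixed $m$, we determine the least backbone cost that achieves a small mean spoke length $s$ and a mean detour $\delta\ge s$, up to factors that depend only on $m$ and the density. The answer is the value of a minimax problem in $\lfloor m/2\rfloor$ scalars. For power costs $f^\alpha$ with $0\le\alpha<1$ and $s=\delta$, we give explicit formulas whose constant factors do not depend on $m$. For example, suppose that hubs are free, spokes and detours have fixed positive prices, and links cost $\phi f^\alpha$ per unit length with $\phi$ small. When $\alpha=0$, the optimal cost in excess of straight-line transport is of order $m\phi^{m/(2m+3)}$ for $m\le\log(1/\phi)$, and coming within a constant factor of the unrestricted optimum takes a number of links per trip that is polynomial in $1/\phi$. When $\alpha>0$, order $\log\log(1/\phi)$ links are necessary and sufficient.

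## 1 Introduction

A carrier consolidates traffic because a busy link is cheaper per unit of flow than a quiet one. Consolidation has a price, since trips must leave the straight line and change vehicles along the way. The design of a many-to-many network therefore involves costs of four kinds:

1. *Fixed costs* for the hubs,
2. *Backbone network costs*, which are concave in the flow on each link,
3. *Local transportation costs* on the spokes, and
4. *Detour costs* for travel in excess of the straight-line distance.

Carlsson and Jia [6] analyzed the first three for seven prescribed backbone topologies, charging each link for its length alone. They concluded by asking what happens when a transport map $\Gamma(x,y)$ gives the demand from $x$ to $y$ and links are charged for the flow they carry, and they noted that even a constant $\Gamma$ appears to be difficult. In this paper we formulate that problem with the topology as a decision variable, and we solve it up to constant factors in the regimes described below.

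Let $R\subseteq[0,1]^2$ be a region of diameter at most 1 and let $\Gamma$ be a probability density on $R\times R$. A *design* consists of a finite set $X\subset\mathbb R^2$ of hubs, a set of straight *links* between hubs, and a measurable rule that assigns to each *trip* $(x,y)$ a path $v_0,\dots,v_k$ in this graph, with $k\ge0$. The *route* of the trip is the polygonal line $x,v_0,\dots,v_k,y$. Its *access* is $\|x-v_0\|+\|v_k-y\|$, and its *detour* is its length minus $\|x-y\|$. We write $\mathrm{Acc}$ and $\mathrm{Det}$ for the $\Gamma$-averages of these quantities. A design is *$m$-hop* if $k\le m$ for every trip; $m=\infty$ means that there is no limit.

The *flow* $f_e$ on a link $e$ is the $\Gamma$-mass of the trips that use it. Let $g:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and not identically zero, with $g(0)=0$. A jump at zero is allowed and represents a fixed charge. With $|e|$ the length of $e$, set
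$$\mathrm{BBN}=\sum_e|e|\,g(f_e).$$
Our problem is
$$\underset{m\text{-hop designs}}{\text{minimize}}\quad a|X|+\mathrm{BBN}+\psi\,\mathrm{Acc}+\theta\,\mathrm{Det},\tag{1}$$
and we denote its infimum by $\mathrm{OPT}_m$. The last term is a linear charge $\theta$ on all travel, from which we have subtracted the unavoidable cost of straight-line transport. When $\Gamma$ is constant and trips use their nearest hubs, $\mathrm{Acc}$ is proportional to the Fermat-Weber term of [6].

Our contributions are as follows. Theorem 1 gives the trade-off between backbone cost, access and detour for every $g$, every density $\Gamma$ and every fixed $m$, when the access allowance is small and the detour allowance is at least as large. Theorem 3 treats power costs with equal allowances, uniformly over $1\le m\le\infty$. Both theorems are tight up to constant factors, which we do not determine. The networks that attain them place their major hubs close together along widely separated lines, and send trips from the same origin to different major hubs according to their direction. Proposition 5 shows that a hierarchy without the latter feature does no better than a complete graph once detours are limited.

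### Related work

Concave link costs in the plane go back to Gilbert [10], and in hub location to O'Kelly and Bryan [13]. Daganzo [9] studied transshipment in many-to-many systems by continuous approximation. For a tour backbone without flow-dependent costs, Chen and Xie [7] have recently found the asymptotically optimal layout.

The closest work is due to Aldous, and concerns $n$ well-spread cities in a square of area $n$. In [1], links are charged for length alone. A journey-time constraint corresponding to three hops on average leads to length of order $n^{13/10}$, two hops require slightly more than $n^{3/2}$, and linear length requires order $\log\log n$ hops. In [2], links have power costs, but hops are unlimited and the mean detour need only be $o(\sqrt n)$. Aldous and Kendall [3] treat detours quantitatively, again with unlimited hops and with links charged for length: at linear length they obtain mean detour $O(\log n)$, with a lower bound of order $\sqrt{\log n}$. Bounded-hop spanning trees, where detours play no role, are studied in [8]. Our subject is the interaction of concave costs, detours and hop limits. The continuous counterpart of the setting of [3] enters only as the endpoint $\alpha=0$, $m=\infty$ of Theorem 3.

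Geometric spanners bound the multiplicative detour of every pair and do not involve flows; see [4, 12, 14] for Steiner spanners and shallow-light trees, and [5] for bounded hop-diameter.

We borrow three ideas. The placement of Steiner points along a transversal line at square-root spacing appears in [12, 14]. Bounding a concave cost from below by capping the flow appears in [2]. Routing along the envelope of the random lines that do not separate origin from destination is from [3].

### Notational conventions

The letters $c$ and $C$ denote positive constants that may change from line to line, and $F\asymp G$ means $cG\le F\le CG$. Logarithms are natural unless a base is shown. We interpret $f^0$ as 1 for $f>0$ and as 0 for $f=0$.

The *unit cost* at flow $\tau>0$ is $u(\tau)=g(\tau)/\tau$. It is positive, continuous and nonincreasing, and
$$u(\tau)/\kappa\le u(\kappa\tau)\le u(\tau)\quad(\kappa\ge1),\qquad g(f)\le u(\tau)(\tau+f)\quad(f\ge0).\tag{2}$$

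# Part I. Asymptotic analysis

## 2 The optimal cost of (1)

We state our results in this section and prove them in Part II.

### 2.1 The case of fixed $m$ and arbitrary $g$

For a detour allowance $\delta$, define
$$w(r)=\min\{r,\sqrt{\delta r}\},\qquad A(r)=r\,w(r).$$
While a route is within distance $r$ of its origin, it is confined to a box of width about $w(r)$ and area about $A(r)$. Set
$$P(r,r')=r'\,u\!\left(\frac{A(r)A(r')}{r'^2}\right),\qquad P_*(r)=u\big(A(r)^2\big).$$
We will see that $P(r,r')$ is the cost of taking all trips from distance $r$ to distance $r'$ in one hop. Similarly, $P_*(r)$ is the cost of one hop from within $r$ of the origin to within $r$ of the destination. With $J=\lfloor m/2\rfloor$, define
$$V_m(s,\delta)=\min\ \max\{P(r_0,r_1),\dots,P(r_{J-1},r_J),P_*(r_J)\},\tag{3}$$
where the minimum is over *ladders* $s=r_0\le r_1\le\dots\le r_J\le1$, with $r_J=1$ if $m$ is even.

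**Theorem 1.** *Let $1\le m<\infty$, $0<s\le1$ and $\delta\ge s$.*

*(a) There is an $m$-hop design with at most $Cs^{-2}$ hubs and $\mathrm{BBN}\le CV_m(s,\delta)$, in which every trip enters and leaves at its nearest hubs, has access at most $s$, and has detour at most $\delta$. The design does not depend on $\Gamma$, and $C$ depends only on $m$.*

*(b) There are $c,s_0>0$, depending only on $m$ and $\Gamma$, with the following property. If $s\le s_0$, then every design with $\mathrm{Acc}\le s$, $\mathrm{Det}\le\delta$ and at most $m$ links per trip on average has at least $cs^{-2}$ hubs and $\mathrm{BBN}\ge cV_m(s,\delta)$.*

**Corollary 2.** *If $m<\infty$, $a\ge0$ and $0\le\theta\le\psi$, then, with constants depending only on $m$ and $\Gamma$,*
$$\mathrm{OPT}_m\asymp\min\Big\{a+\psi,\ \inf_{0<s\le\delta\le1}\big[as^{-2}+V_m(s,\delta)+\psi s+\theta\delta\big]\Big\}.$$

### 2.2 The case of power costs and arbitrary $m$

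For $0<\alpha<1$, put $p=\frac32(1-\alpha)$ and $q=p/(p+\alpha)$, and define
$$Q_{2J}=q^J,\qquad Q_{2J+1}=\frac{2p}{2p+\alpha}\,q^J,\qquad Q_\infty=0,\qquad\lambda_m=\frac{\alpha Q_m}{1-Q_m}\in[0,3].$$
With $\ell=\log(1/\delta)$, let
$$B_m(\delta)=\begin{cases}\delta^{-(1-\alpha)-\lambda_m}&\text{if }0<\alpha<1,\\[2pt] m^2\,\delta^{-1-3/m}&\text{if }\alpha=0\text{ and }m\le\ell,\\[2pt] \dfrac{\ell^2}{\delta\,\min\{\ell,\ 1+\log(m/\ell)\}}&\text{if }\alpha=0\text{ and }m>\ell.\end{cases}$$

**Theorem 3.** *Let $g(f)=f^\alpha$ with $0\le\alpha<1$. There are $c,C,\delta_0>0$, depending only on $\alpha$ and $\Gamma$, such that the following hold for all $\delta\le\delta_0$ and all $1\le m\le\infty$.*

*(a) Some $m$-hop design with $\mathrm{Acc},\mathrm{Det}\le\delta$ has at most $C\delta^{-2}$ hubs and $\mathrm{BBN}\le CB_m(\delta)$.*

*(b) Every $m$-hop design with $\mathrm{Acc},\mathrm{Det}\le\delta$ has at least $c\delta^{-2}$ hubs and $\mathrm{BBN}\ge cB_m(\delta)$.*

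**Corollary 4.** *Fix $\Gamma$, $\psi,\theta>0$ and $0\le\alpha<1$, and let $g(f)=\phi f^\alpha$. For all sufficiently small $a\ge0$ and $\phi>0$, we have $\mathrm{OPT}_m\asymp a^{1/3}+\Phi_m$ uniformly in $1\le m\le\infty$. Here, with $\ell_\phi=\log(1/\phi)$,*
$$\Phi_m=\begin{cases}\phi^{1/(2-\alpha+\lambda_m)}&\text{if }0<\alpha<1,\\[2pt] m\,\phi^{m/(2m+3)}&\text{if }\alpha=0\text{ and }m\le\ell_\phi,\\[2pt] \ell_\phi\sqrt{\phi/\min\{\ell_\phi,\ 1+\log(m/\ell_\phi)\}}&\text{if }\alpha=0\text{ and }m>\ell_\phi.\end{cases}$$

Corollary 4 tells us how many transfers are worth having. Take $a=0$ and let $m$ vary as $\phi\to0$. If $\alpha>0$, then $\mathrm{OPT}_m=O(\mathrm{OPT}_\infty)$ exactly when $\lambda_m\ell_\phi=O(1)$, that is, when
$$m\ge\frac{2\log\log(1/\phi)}{\log(1/q)}-O(1).$$
If $\alpha=0$, the same conclusion holds exactly when $m\ge\phi^{-c}$ for some $c>0$.

### 2.3 The case $\theta=0$: the classical topologies

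Let $g(f)=f^0$ and $\delta=1$, so that $P(r,r')=r'/r^2$ and $P_*(r)=r^{-4}$. The condition $P(r_j,r_{j+1})\le V$ reads $Vr_{j+1}\le(Vr_j)^2$, and solving (3) gives
$$V_{2J}(s,1)=s^{-2^J/(2^J-1)},\qquad V_{2J+1}(s,1)=s^{-2^J/(2^J-3/4)}.$$
For $g(f)=\phi f^0$, $a=\theta=0$ and $\phi\le\psi$, Corollary 2 therefore gives $\mathrm{OPT}_m\asymp\phi^\gamma\psi^{1-\gamma}$. The exponent is $\gamma=1/5$ for $m=1$, and $\gamma=(2^J-1)/(2^{J+1}-1)$ for $m=2J$. These are the exponents that [6] found for the complete graph and for the $J$-level star network with equal link prices. Those topologies thus have the optimal order for their hop counts when detours are free.

For $m=3$ and $s=n^{-1/2}$, rescaling to a square of area $n$ gives length $\sqrt n\,V_3=n^{13/10}$, in agreement with [1].

### 2.4 The case of single allocation

Call a design a *single-allocation hierarchy* if each point $x$ has a gateway $G(x)\in X$, and every trip $(x,y)$ visits $G(x)$ and $G(y)$ with at most one link between them. Any number of levels may lie below the gateways.

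**Proposition 5.** *There are $c,\delta_0>0$, depending only on $\Gamma$, such that every single-allocation hierarchy with $\mathrm{Det}\le\delta\le\delta_0$ has $\mathrm{BBN}\ge c\,u(\delta^4)=cV_1(\delta,\delta)$.*

### 2.5 Summary table

| Link cost | Detours | $m=1$ | $m=2$ | $m=3$ | $m=4$ | Limit as $m\to\infty$ |
|---|---|---|---|---|---|---|
| $\phi f^0$ | free | $1/5$ | $1/3$ | $5/13$ | $3/7$ | $1/2$ |
| $\phi f^0$ | priced | $1/5$ | $2/7$ | $1/3$ | $4/11$ | $1/2$ |
| $\phi f^{1/2}$ | priced | $1/3$ | $4/9$ | $11/21$ | $32/57$ | $2/3$ |

Table 1: The exponent $\gamma$ for which $\mathrm{OPT}_m\asymp\phi^\gamma$, when $a=0$ and $m,\psi,\theta$ are fixed.

# Part II. Algorithmic analysis

We will use one observation repeatedly. By (2), changing any of $r,r',\delta$ by a bounded factor changes $P(r,r')$ and $P_*(r)$ by a bounded factor that does not depend on $g$. We refer to this as *stability*. It implies that $V_m(s/\kappa,\delta/\kappa)\le C_\kappa V_m(s,\delta)$ for $\kappa\ge1$. Likewise $B_m(\delta/\kappa)\le C_\kappa B_m(\delta)$ for small $\delta$, uniformly in $m$.

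## 3 Lower bounds

Throughout this section we fix a design with $\mathrm{BBN}=W$, numbers $s\le\delta$, and a set $S$ of *regular* trips with $\Gamma$-mass at least $c_0$. Every regular trip satisfies $\Gamma(x,y)\le M$ and $\|x-y\|\ge d$, has access at most $s$ and detour at most $\delta$, and uses at most $m$ links.

Let $\mu$ be the restriction of $\Gamma\,dx\,dy$ to $S$; "mass" refers to $\mu$. Constants in this section depend only on $c_0$, $M$ and $d$, and we assume that $s$ is small in terms of these. In particular, **the constants do not depend on $m$**.

For a given trip, let $h(v)$ be the signed distance from $v$ to the line through $x$ and $y$.

### 3.1 Lower bounds for arbitrary $g$

**Claim 6.** *If $v$ lies on the route of a regular trip, within distance $r$ of $x$ or of $y$, then $|h(v)|\le2w(r)$.*

*Proof.* Suppose that $\|v-x\|\le r$, and let $t$ be the component of $v-x$ in the direction of $y-x$. Since $\|v-y\|\ge\|x-y\|-t$, the detour bound gives $\|v-x\|-t\le\delta$. Hence $h(v)^2=\|v-x\|^2-t^2\le2\delta r$. Also $|h(v)|\le r$. ∎

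**Lemma 7.** *Fix a point $z$ and a link $e$. Consider the regular trips for which $\|z-x\|\le r$, $|h(z)|\le b$, and the sine of the angle between $e$ and $y-x$ is at most $\xi$. Their mass is at most $Crb\xi$. If we also require $\|z'-y\|\le r'$ for a fixed point $z'$, their mass is at most $Crr'b\xi$. The same holds with $x$ and $y$ exchanged.*

*Proof.* Write $y=x+D\omega$ with $\omega$ a unit vector, so that $dx\,dy=D\,dD\,d\omega\,dx$ and $D\le1$. The direction $\omega$ lies in a set of measure at most $C\xi$. Given $\omega$, the point $x$ lies in a $2r\times2b$ rectangle. Given both, the additional condition confines $D$ to an interval of length $2r'$. ∎

**Lemma 8.** *Suppose that each regular trip marks a portion of the links it uses, and that every point of every link is marked by trips of mass at most $\tau$. Then the integral of the marked length with respect to $\mu$ is at most $W/u(\tau)$.*

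*Proof.* If a point of $e$ is marked by mass $f$, then $f\le\min\{f_e,\tau\}$, and so $g(f_e)\ge g(f)\ge u(\tau)f$. Integrate along all links. ∎

If $\vartheta$ is the angle between a route and $y-x$, then the detour equals the integral of $1-\cos\vartheta$ with respect to arc length. Every regular trip therefore satisfies
$$\int\sin^2\vartheta\le2\delta.\tag{4}$$

**Lemma 9.** *For $s\le r\le1$ we have $W\ge cP(r,r)=c\,r\,u(w(r)^2)$.*

*Proof.* By stability we may assume that $r\le d/4$. The part of a regular route between arc lengths $r$ and $2r$ then lies on links. Mark its points at which $\sin^2\vartheta\le4\delta/r$. By (4), the marked length is at least $r/2$.

A marked point $z$ has $\|z-x\|\le2r$, $|h(z)|\le4w(r)$ and $|\sin\vartheta|\le2w(r)/r$. By Lemma 7, it is marked by mass at most $Cw(r)^2$. Now apply Lemma 8 and (2). ∎

**Lemma 10.** *Let $m<\infty$ and $J=\lfloor m/2\rfloor$. If $r_0\ge s$, $r_{j+1}\ge2r_j$ for all $j<J$, and $r_J\le d/4$, then*
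$$\sum_{j=0}^{J-1}\frac{W}{P(r_j,r_{j+1})}+\mathbf 1_{\{m\text{ odd}\}}\frac{W}{P_*(r_J)}\ge c.$$

*Proof.* Say that a trip *jumps at step $j$* if one of its links has an endpoint $v$ within $r_j$ of $x$ and its other endpoint farther than $r_{j+1}$ from $x$, or if the same is true with $y$ in place of $x$. Such a link has length at least $r_{j+1}/2$. Mark its segment of length $r_{j+1}/2$ that begins at $v$.

By Claim 6, the two ends of this segment have offsets at most $2w(r_j)$ and $2w(r_{j+1})$. Its angle with $y-x$ therefore has sine at most $8w(r_{j+1})/r_{j+1}$. Applying Lemma 7 at each endpoint, we find that a link is marked by mass at most
$$Cr_jw(r_j)w(r_{j+1})/r_{j+1}=CA(r_j)A(r_{j+1})/r_{j+1}^2.$$
By Lemma 8, the trips that jump at step $j$ have mass at most $CW/P(r_j,r_{j+1})$.

If a regular trip never jumps, induction gives $\|v_i-x\|\le r_i$ and $\|v_{k-i}-y\|\le r_i$ for $i\le\min\{J,k\}$. The disks of radius $r_J$ about $x$ and $y$ are at distance at least $d/2$, so $k\ge2J+1$. Thus $k=m=2J+1$, and the link $v_Jv_{J+1}$ joins the two disks. Mark this link. Its length is at least $d/2$, and its angle with $y-x$ has sine at most $Cw(r_J)$. By the second part of Lemma 7, it is marked by mass at most $CA(r_J)^2$. These trips therefore have mass at most $CW/P_*(r_J)$.

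Every regular trip has now been counted, and $\mu(S)\ge c_0$. ∎

### 3.2 Lower bounds for $g(f)=f^0$ and growing $m$

We now let $s=\delta$, $\ell=\log(1/\delta)$ and $g(f)=f^0$. After deleting the links with zero flow, $W$ is the total length of the backbone.

Lemma 10 lets each hop spend the whole detour allowance, which loses a power of $m$. To recover it, we keep track of where the allowance is spent. Parametrize a regular route by $\sigma=\delta+(\text{arc length from }x)$, regard $h$ as a function of $\sigma$, and set
$$\mathcal E(\sigma)=h'(\sigma)^2+h(\sigma)^2/\sigma^2.$$
Hardy's inequality [11] states that $\int_0^T F(t)^2t^{-2}\,dt\le4\int_0^TF'(t)^2\,dt$ for absolutely continuous $F$ with $F(0)=0$. Since $|h'|=|\sin\vartheta|$, this and (4) give
$$\int\mathcal E(\sigma)\,d\sigma\le10\delta.\tag{5}$$

**Lemma 11.** *If $\ell\le m\le\infty$, then $W\ge c\,\ell^2/(\delta\min\{\ell,1+\log(m/\ell)\})$.*

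*Proof.* Consider the powers of two $r\in[2\delta,d/4]$, whose number is between $\ell$ and $2\ell$. For each of them, the part $\sigma\in[r,2r]$ of a regular route lies on links. Put $\varepsilon=40\delta/\ell$ and $\nu=12m/\ell$. Call $r$ *good* for a trip if $\int_r^{2r}\mathcal E\le\varepsilon$ and this part of the route overlaps at most $\nu$ links in positive length.

By (5), the first condition fails for at most $\ell/4$ values of $r$. There are at most $m+2\ell\le3m$ overlaps in total, so the second also fails for at most $\ell/4$ values; it is vacuous if $m=\infty$. Every regular trip thus has at least $\ell/2$ good values.

For a good $r$, mark the points with $\sigma\in[r,2r]$ that satisfy $\mathcal E(\sigma)\le4\varepsilon/r$ and lie on links of length at least $r/(4\nu)$. Each condition excludes length at most $r/4$, so the marked length is at least $r/2$.

A marked point $z$ has $\|z-x\|\le2r$, $|h(z)|\le4\sqrt{\varepsilon r}$ and $|\sin\vartheta|\le2\sqrt{\varepsilon/r}$. By Lemma 7, it is marked by mass at most $C\varepsilon r$. It also lies within $2r$ of the endpoint at which the trip entered its link. Hence
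$$\frac r2\,\mu(r\text{ is good})\le C\varepsilon r\sum_{e:\,|e|\ge r/(4\nu)}\min\{|e|,4r\}.$$
Divide by $r$ and sum over $r$. A link $e$ contributes at most $C|e|\min\{\ell,\log\nu\}$ to the resulting double sum. We obtain $c\ell\le\varepsilon W\min\{\ell,\log\nu\}$, as desired. ∎

**Lemma 12.** *If $m\le\ell$, then $W\ge c\,m^2\delta^{-1-3/m}$.*

*Proof.* Let $H$ be a large constant, to be chosen at the end. If $m>2\ell/(H+1)$, then $\delta^{-3/m}$ is bounded, and the result follows from Lemma 11 with hop limit $\lceil\ell\rceil$. Otherwise
$$K:=\delta^{-2/m}\exp(-H)\ge2.$$
The constants $C$ below do not depend on $H$. Let $\sigma_i$ be the parameter of $v_i$, and let $\mathcal E_i=\int_{\sigma_{i-1}}^{\sigma_i}\mathcal E$.

*Step 1.* Fix a link $e$, $K'\ge2$ and $\varepsilon>0$. We claim that
$$\mu\big(e=v_{i-1}v_i\text{ for some }i\text{ with }\sigma_i\ge K'\sigma_{i-1}\text{ and }\mathcal E_i\le\varepsilon\big)\le C\varepsilon|e|K'^{-3/2}.\tag{6}$$
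On such a link, the minimum of $h^2/\sigma$ is at most $\varepsilon/\log2$, and $|(h^2/\sigma)'|\le2\mathcal E$. Thus $h^2\le4\varepsilon\sigma$ along the whole link. Moreover, $\sigma_{i-1}\le r:=2|e|/K'$ and $\sigma_i\le2|e|$. We obtain (6) from Lemma 7, with $z$ an endpoint of $e$, $b=2\sqrt{\varepsilon r}$ and $\xi=6\sqrt{\varepsilon/|e|}$.

*Step 2.* Put $\eta=\delta/m$ and define the *gain* of the $i$th link of a trip by
$$G_i=\max\{0,\ \log(\sigma_i/\sigma_{i-1})-\log K-\mathcal E_i/\eta\}.$$
If $G_i>t\ge0$ and $\lfloor\mathcal E_i/\eta\rfloor=n$, then the event in (6) occurs with $K'=K\exp(t+n)$ and $\varepsilon=(n+1)\eta$. Summing over $n\ge0$ and over links, and integrating over $t$, gives
$$\int\sum_iG_i\,d\mu\le C\eta WK^{-3/2}.$$

Suppose, for a contradiction, that
$$W\le c_1m^2K^{3/2}/\delta\tag{7}$$
for a small constant $c_1\le1$. The last integral is then at most $Cc_1m$, and the same bound holds for the reversed routes. By Markov's inequality we can choose $c_1$ so that trips of mass at least $c_0/2$ have total gain at most $m$ in each direction.

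By (5), $\sum_i\mathcal E_i/\eta\le10m$, and also $\sigma_0\le2\delta$. These trips therefore satisfy, for all $1\le i\le k$,
$$\|v_{i-1}-x\|\le r_i:=2\delta K^{i-1}\exp(11m),\qquad\|v_i-y\|\le r_i':=2\delta K^{m-i}\exp(11m).$$
Note that $r_ir_i'=4K^{-1}\exp((22-H)m)$.

*Step 3.* For such a trip, let $i\ge1$ be the first index for which $v_i$ is closer to $y$ than to $x$. Then $\|v_i-x\|\ge d/2$ and $\|v_{i-1}-y\|\ge d/2$. For large $H$, one of $r_i,r_i'$ is at most $d/4$, so the link $v_{i-1}v_i$ has length at least $d/4$. There are at most $4W/d$ links of this length.

Fix one of these links, its orientation, and the index $i$, and suppose by symmetry that $r_i\le r_i'$. By Claim 6, we may apply the second part of Lemma 7 with $b=2\sqrt{\delta r_i}$ and $\xi=C\sqrt{\delta r_i'}$. The trips concerned have mass at most $C\delta(r_ir_i')^{3/2}$. Summing over the choices and using (7),
$$c_0/2\le CmW\delta K^{-3/2}\exp\big(\tfrac32(22-H)m\big)\le Cm^3\exp\big(\tfrac32(22-H)m\big).$$
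For a sufficiently large $H$, this is false for every $m\ge1$. Hence (7) fails, which proves the lemma. ∎

## 4 Upper bounds

Let $s\le\delta\le1$, with $s$ a power of two. In both of our constructions, the hubs are the points of $s\mathbb Z^2$ in a sufficiently large fixed square, so that $|X|\le Cs^{-2}$. A trip enters and leaves at its nearest hubs $\hat x,\hat y$, and its access is at most $2s$. Constants in this section are absolute.

If $\hat x=\hat y$, no link is needed. We describe the routes for which the segment $\hat x\hat y$ has slope in $[-1,1]$; a second copy of the construction, with the axes exchanged, serves the others. Let $t_s<t_s'$ be the abscissas of the ends of the segment, and let $D=t_s'-t_s\le1$. A *column* is a vertical line, identified with its abscissa. The *height* of a point is its signed vertical distance above the line $\hat x\hat y$.

We first build a polygonal line from $\hat x$ to $\hat y$ whose vertices lie in increasing columns of $s\mathbb Z$, and then move each vertex vertically to the nearest hub. This at most doubles the length of each link, and merging coincident links cannot increase the cost because $g$ is subadditive. Only links that some route uses are built.

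Let $\Delta t$ and $\Delta h$ denote the changes in abscissa and height along a link before rounding. Then
$$\text{detour}\le3s+\sum_{\text{links}}\frac{(\Delta h)^2+s^2}{\Delta t}.\tag{8}$$
To see this, expand $\sqrt{1+z^2}$, whose second derivative is at most 1, about the slope of the segment. The linear terms sum to zero. Rounding changes $\Delta h$ by at most $s$, and the spokes account for at most $3s$.

For a power of two $\sigma\in[2s,D/3]$, let $t_\sigma$ be the multiple of $\sigma$ in $[t_s+\sigma,t_s+2\sigma)$, and let $t'_\sigma$ be the multiple of $\sigma$ in $(t_s'-2\sigma,t_s'-\sigma]$. Then $t_\sigma\le t'_\sigma$. For powers of two with $s\le\sigma_1<\sigma_2\le D/3$, we have
$$t_{\sigma_2}-t_{\sigma_1},\ \ t'_{\sigma_1}-t'_{\sigma_2}\in[\sigma_2/2,\ 2\sigma_2].\tag{9}$$
When $\sigma_2=2\sigma_1$, the lower bound holds because both differences are positive multiples of $\sigma_1$.

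### 4.1 Ladder networks

> **Algorithm 1.**
>
> **Input:** Powers of two $s=r_0<r_1<\dots<r_I\le1$ and weights $0<\omega_0\le\dots\le\omega_I\le1$.
>
> **Stations:** The *$s$-stations* are the hubs. For a power of two $\sigma\in(r_{j-1},r_j]$, the *$\sigma$-stations* are the points of $\sigma\mathbb Z\times\sqrt{\omega_j}\,w(\sigma)\mathbb Z$.
>
> **Routes:** If $D<6s$, use a direct link. Otherwise, let $\sigma$ be the largest power of two not exceeding $D/3$.
>
> - If $r_j<\sigma\le r_{j+1}$, visit the columns $t_{r_0},\dots,t_{r_j},t_\sigma,t'_{r_j},\dots,t'_{r_0}$.
> - If $\sigma>r_I$, visit the columns $t_{r_0},\dots,t_{r_I},t'_{r_I},\dots,t'_{r_0}$.
>
> In each column, use the station of the corresponding scale whose height is closest to zero.

**Lemma 13.** *Algorithm 1 uses at most $2I+1$ links per trip, and at most $\max\{1,2I\}$ if $r_I=1$. Every detour is at most $C(s+\delta\sum_j\omega_j)$, and*
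$$\mathrm{BBN}\le C\sum_{j=0}^{I-1}\frac{P(r_j,r_{j+1})}{\omega_j}+C\,\frac{P_*(r_I)}{\omega_I}.$$

*Proof.* The hop counts are immediate. Say that a link has *class $j$* if it joins an $r_j$-station to a $\sigma$-station with $r_j<\sigma\le r_{j+1}$. A trip uses at most two links of each class.

By (9) and the choice of the top scale, such a link has $\sigma/2\le\Delta t\le6\sigma$ and length at most $C\sigma$. It also has $(\Delta h)^2\le\omega_{j+1}w(\sigma)^2\le\omega_{j+1}\delta\sigma$. The *middle link*, from $t_{r_I}$ to $t'_{r_I}$, has $\Delta t\ge r_I$ and $(\Delta h)^2\le\omega_I\delta r_I$. The terms $s^2/\Delta t$ are dominated by a geometric series with sum $O(s)$. The detour bound now follows from (8).

At most $C/(\sqrt{\omega_j}A(r_j))$ of the $r_j$-stations are used. Each has at most $C\sigma^2/(\sqrt{\omega_j}A(\sigma))$ of the $\sigma$-stations within distance $C\sigma$. Since $\sigma^3/A(\sigma)$ at least doubles when $\sigma$ doubles, the total length of class $j$ is at most
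$$\sum_{\sigma\le r_{j+1}}\frac{C\sigma^3}{\omega_jA(r_j)A(\sigma)}\le\frac{Cr_{j+1}}{\omega_j\tau_j},\qquad\text{where }\tau_j=\frac{A(r_j)A(r_{j+1})}{r_{j+1}^2}.$$
Within this class we also have $\sum_e|e|f_e\le Cr_{j+1}$. The second inequality in (2), with $\tau=\tau_j$, bounds the cost of the class by $CP(r_j,r_{j+1})/\omega_j$.

The middle links have total length at most $C/(\omega_IA(r_I)^2)$ and satisfy $\sum_e|e|f_e\le C$, so they cost at most $CP_*(r_I)/\omega_I$. The direct links have total length at most $C/s$ and satisfy $\sum_e|e|f_e\le Cs$, so they cost at most $Cs\,u(s^2)$. Finally, $s\,u(s^2)$ is at most $P(r_0,r_1)$ if $I\ge1$, and at most $P_*(r_0)$ if $I=0$. ∎

### 4.2 Sharing links between scales

A ladder network has separate links for each scale. When many hops are available, chains of short links can serve a whole range of scales.

**Lemma 14.** *Let $s=\delta$ and $\ell=\log(1/\delta)$, and let $K$ be an integer with $4\le K\le\ell$. There is a design with at most $C2^K\ell$ links per trip, $\mathrm{Det}\le C\delta$, and total length at most $C\ell^2/(K\delta)$.*

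*Proof.* Define
$$i_1=1,\qquad k_j=\min\{K,4+\lfloor i_j/2\rfloor\},\qquad i_{j+1}=i_j+k_j,\qquad r_j=2^{i_j}\delta.$$
The *levels* are the indices $j$ with $r_j\le1$. Summing over levels, set
$$Z=\sum_j\sqrt{k_j},\qquad\eta_j=\frac{\delta}{Z\sqrt{k_j}},\qquad w_j=\sqrt{\eta_jr_j}\le r_j.$$
The $k_j$ grow geometrically until they reach $K$, and at most $C\ell/K$ levels have $k_j=K$. Hence $Z\le C\ell/\sqrt K$, and
$$\sum_jk_j\eta_j=\delta,\qquad\sum_j\frac1{\eta_j}=\frac{Z^2}\delta\le\frac{C\ell^2}{K\delta}.\tag{10}$$

*The network.* Level $j$ has columns $r_j\mathbb Z$ and *stations* $r_j\mathbb Z\times w_j\mathbb Z$. Its *roads* are lines $t\mapsto\beta_0+\beta_1t$ with $(\beta_0,\beta_1)\in[-5,5]^2$. We take all such lines with $(\beta_0,\beta_1)\in w_j\mathbb Z\times(w_j/r_j)\mathbb Z$, together with $\lceil1/\eta_j\rceil$ independent uniformly random ones. This gives $O(1/\eta_j)$ roads. In each column, a road has two *stops*: its own point, and the nearest station. We allow the following links:

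1. Links between stops of the same road in adjacent columns.
2. Links between stations in adjacent columns at vertical distance at most $10r_j$.
3. Links from a stop of a road, in a column that is an odd multiple of $r_{j+1}/2$, to the level-$(j+1)$ station nearest to that road in either of the columns at distance $r_{j+1}/2$.

Within our fixed square, types 1 and 3 have length $O(1)$ per road, and type 2 has total length $O(r_j/w_j^2)=O(1/\eta_j)$. We also allow all links of length at most $C\delta$ between hubs, whose total length is $O(1/\delta)$. The bound on the total length follows from (10).

*The envelopes.* A trip with $D<12\delta$ uses a direct link. For any other trip, let $j^*$ be the last level with $6r_j\le D$, and put $\rho(t)=\min\{t-t_s,t_s'-t\}$.

Call a road *admissible* if its height is nonnegative throughout $[t_s,t_s']$. If an admissible road has height $b$ at $t$, then the slope of its height is at most $b/\rho(t)$ in absolute value. In particular, its height is at most $2b$ within distance $\rho(t)$ of $t$.

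For each $j\le j^*$ we select $O(k_j)$ admissible roads of level $j$. First, select a nonrandom road whose height at $t_s$ lies in $[0,w_j]$ and whose height has slope in $[0,w_j/r_j]$, together with its counterpart at $t'_s$. Next, call $t$ a *test point* if $\rho(t)=2^ir_j$ for an integer $0\le i\le k_j+1$, and select the lowest admissible road at each test point.

Let $Y_j(t)$ be the least height of a selected road at $t$. Call the road that attains it *active*, breaking ties in a fixed order. Each road is active on an interval, and wherever $\rho\ge r_j$ we have
$$|Y_j'|\le Y_j/\rho\le2w_j/r_j\le2.\tag{11}$$

Consider a test point $t$, say with $\rho(t)=t-t_s$, and let $0<b\le2\rho(t)$. Suppose that a road has height in $[0,b/2]$ at $t_s$ and that its height has slope in $[0,b/(2\rho(t))]$. Then it is admissible and has height at most $b$ at $t$. The parameters of such roads form a subset of $[-5,5]^2$ with area $b^2/(4\rho(t))$. Hence
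$$\Pr\big(Y_j(t)>b\big)\le\exp\!\left(-\frac{b^2}{400\,\eta_j\rho(t)}\right),$$
and by (11) this probability is zero for larger $b$.

Every $t$ with $r_j\le\rho(t)\le4r_{j+1}$ lies within $\rho(t_0)$ of a test point $t_0$ with $\rho(t_0)\le\rho(t)$. Then $Y_j(t)\le2Y_j(t_0)$, and therefore
$$\mathbf E\,Y_j(t)^2\le C\eta_j\rho(t)\qquad\text{whenever }r_j\le\rho(t)\le4r_{j+1}.\tag{12}$$

*The routes.* For $j<j^*$, the route visits all level-$j$ columns in the two ranges
$$[t_{r_j},\ t_{r_{j+1}}-r_{j+1}/2]\qquad\text{and}\qquad[t'_{r_{j+1}}+r_{j+1}/2,\ t'_{r_j}].$$
For $j=j^*$, it visits those in the range $[t_{r_j},t'_{r_j}]$. Each range has at least four and at most $C2^{k_j}$ columns, and $r_j\le\rho\le4r_{j+1}$ throughout. This gives the bound on the number of links.

Call $t_{r_j}$ and $t'_{r_j}$ the *entry columns* of level $j$. In an entry column, the route uses the level-$j$ station nearest to the level-$(j-1)$ road that is active in the neighboring column of the route. For $j=1$, it uses the station nearest to the segment, and joins it to the corresponding end of the segment.

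In every other column, the route uses a stop of the active road. This stop is the station if an adjacent column of the range is an entry column or has a different active road. Otherwise it is the point of the road itself.

The link into an entry column has type 3, or has length $O(\delta)$ when $j=1$. A link within a range either follows one road, and has type 1, or joins two stations. In the latter case it has type 2. Indeed, away from entry columns the height changes by at most $3w_j$, by (11). In an entry column and the column next to it, (11) and admissibility place the heights in $[-r_j,7r_j]$.

*The detour.* We apply (8). Outside the entry columns, the heights at level $j$ equal $Y_j$, apart from errors of size at most $w_j$ in $O(k_j)$ columns. By the Cauchy-Schwarz inequality, the links between these columns contribute at most
$$2\int Y_j'^2+Ck_jw_j^2/r_j$$
to $\sum(\Delta h)^2/\Delta t$, where the integral is over the ranges of level $j$. By (11) and (12), this has expectation at most $Ck_j\eta_j$.

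A link incident to an entry column of level $j$ has $\Delta t\ge r_j/2$. By (12) and admissibility, the heights of its endpoints have second moments at most $C(\eta_{j-1}+\eta_j)r_j$, where $\eta_0=0$. These links contribute at most $C(\eta_{j-1}+\eta_j)$ in expectation.

Finally, the rounding terms satisfy $\sum\delta^2/\Delta t\le C\delta\sum_j2^{k_j-i_j}\le C\delta$, since $k_j\le4+i_j/2$.

By (10), every trip has expected detour at most $C\delta$. Averaging over $\Gamma$, some choice of the random roads has $\mathrm{Det}\le C\delta$. ∎

## 5 Proof of the main results

We first obtain the regular trips of Section 3. Suppose that $\mathrm{Acc}\le s$ and $\mathrm{Det}\le\delta$, and that the trips with at most $m$ links have $\Gamma$-mass at least $\beta$. We may take $\beta=1$ for an $m$-hop design, and $\beta=1/(m+1)$ if only the average number of links is at most $m$.

Choose $M$ and $d$ so that the trips with $\Gamma(x,y)>M$ or $\|x-y\|<d$ have $\Gamma$-mass at most $\beta/4$. By Markov's inequality, the assumptions of Section 3 hold with $c_0=\beta/4$ and with $s,\delta$ multiplied by $4/\beta$. By stability, it suffices to prove the lower bounds for these enlarged values, which we again call $s$ and $\delta$.

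The origin of a regular trip lies within $s$ of a hub, so $c_0\le M\pi s^2|X|$. This proves the lower bounds on the number of hubs in Theorems 1 and 3.

### 5.1 The case of fixed $m$

*Proof of Theorem 1.* For (a), we may assume that $\delta\le1$, since $V_m(s,\delta)=V_m(s,1)$ for $\delta\ge1$. Round an optimal ladder down to powers of two, delete repetitions, and apply Lemma 13 with all weights equal to 1. This gives an $m$-hop design with access at most $2s$, detour at most $C\delta$ and cost at most $CV_m(s,\delta)$. Now replace $(s,\delta)$ by $(s/\kappa,\delta/\kappa)$ for a large constant $\kappa$ and use stability.

For (b), let $\Lambda$ be a large constant. Put $r_0=s$, and let $r_{j+1}$ be the largest $r\in[r_j,1]$ with $P(r_j,r)\le\Lambda W$. By Lemma 9 and stability, this is well defined and $r_{j+1}\ge\min\{2r_j,1\}$.

Suppose first that $r_J>d/4$. Then $J\ge1$, since $s$ is small. Raising $r_J$ to 1 changes $P(r_{J-1},r_J)$ by a bounded factor, and $P_*(1)=P(1,1)\le CW$ by Lemma 9. Hence $V_m\le CW$.

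Suppose instead that $r_J\le d/4$. By continuity, $P(r_j,r_{j+1})=\Lambda W$ for all $j<J$, and Lemma 10 gives
$$J/\Lambda+\mathbf 1_{\{m\text{ odd}\}}W/P_*(r_J)\ge c.$$
If $\Lambda\ge2J/c$, then $m$ must be odd and $P_*(r_J)\le CW$. Again $V_m\le CW$. ∎

*Proof of Corollary 2.* A single hub in $R$ costs at most $a+4\psi$, and Theorem 1(a) gives the other upper bound. Conversely, a design with $\mathrm{Acc}>s_0$ costs at least $a+\psi s_0$. For any other design, apply Theorem 1(b) with $s=\mathrm{Acc}>0$ and $\delta=\max\{s,\mathrm{Det}\}$. We have $\theta\delta\le\psi\,\mathrm{Acc}+\theta\,\mathrm{Det}$, and replacing $\delta$ by $\min\{\delta,1\}$ leaves $V_m$ unchanged. ∎

### 5.2 The case of power costs

*Proof of Theorem 3.* For (a), stability allows us to assume that $s=\delta$ is a power of two and to achieve only $\mathrm{Acc},\mathrm{Det}\le C\delta$. With $p=\frac32(1-\alpha)$, we have, for $r,r'\ge\delta$,
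$$P(r,r')=\delta^{\alpha-1}r^{-p}\,r'^{\,p+\alpha},\qquad P_*(r)=\delta^{\alpha-1}r^{-2p}.\tag{13}$$

**The case $\alpha=0$.** Part (b) is given by Lemmas 11 and 12.

For (a) with $m\le\ell$, round $r_j=\delta^{1-2j/m}$ up to a power of two for $0\le j\le J$, and take $\omega_j=1/m$. Each of the $J+1\le m$ terms in Lemma 13 is at most $Cm\delta^{-1-3/m}$, and the detour is at most $C\delta$.

Let $C_1$ be a large constant. For $\ell<m\le C_1\ell$, use the design for $\lfloor\ell\rfloor$ hops. For $m>C_1\ell$, apply Lemma 14 with the largest $K\le\ell$ that respects the hop limit. Then $K\ge4$ and $K\asymp\min\{\ell,1+\log(m/\ell)\}$.

**The case $\alpha>0$.** For finite $m$, write $\lambda=\lambda_m$, $B=B_m(\delta)$ and $b=4^{1/\alpha}$, and set
$$z_j=\frac{q^j-Q_m}{1-Q_m}\qquad(0\le j\le J).$$
These numbers are nonnegative and decrease from $z_0=1$. Direct substitution gives
$$pz_j-(p+\alpha)z_{j+1}=\lambda,\qquad z_J=0\ \ (m\text{ even}),\qquad2pz_J=\lambda\ \ (m\text{ odd}).\tag{14}$$

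For (a), take $r_j=\delta^{z_j}b^{-(J-j)}$ and $\omega_j=2^{-(J-j)}$. By (14), the expressions in (13) are at most $CB\,4^{-(J-j)}$ at $(r_j,r_{j+1})$, and at most $B$ at $r_J$.

Let $j_0$ be the last index with $r_{j_0}\le\delta$. Discard the earlier indices and raise $r_{j_0}$ to $\delta$, which can only lower these expressions. Round the remaining values up to powers of two. Lemma 13 now gives detour at most $C\delta$ and cost at most $CB\sum_j2^{-(J-j)}\le CB$. For $m=\infty$, use a finite hop limit large enough that $\delta^{-\lambda}\le2$.

For (b), Lemma 9 with $r=1$ gives $W\ge c\delta^{\alpha-1}$, which settles $m=\infty$. For finite $m$, put $\varepsilon=4\delta/d<1$. The same bound suffices if $\varepsilon^{-\lambda}\le(2b)^p$. Otherwise, take
$$r_j=\tfrac d4\,\varepsilon^{z_j}\,b^{J-j}.$$
Then $r_0\ge\delta$ and $r_J\le d/4$. By (14), $z_j-z_{j+1}\ge\lambda/p$, so $r_{j+1}\ge2r_j$.

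Equations (13) and (14) give $P(r_j,r_{j+1})\ge cB\,4^{J-j}$, and $P_*(r_J)\ge cB$ when $m$ is odd. Lemma 10 therefore yields $W\ge cB$, with $c$ independent of $m$. ∎

*Proof of Corollary 4.* Substitution shows that $\phi B_m(\Phi_m)\asymp\Phi_m$ uniformly in $m$. For $\alpha=0$, this uses $\log(1/\Phi_m)\asymp\ell_\phi$, and the fact that the two expressions for $B_m$ are comparable when $m\asymp\ell$.

Put $\delta=\max\{a^{1/3},\Phi_m\}$. A design with $\mathrm{Acc}>\delta$ or $\mathrm{Det}>\delta$ costs at least $c\delta$. By Theorem 3(b), any other design costs at least $c(a\delta^{-2}+\phi B_m(\delta))\ge c\delta$.

A design that meets the allowance $\Phi_m$ also meets the allowance $\delta$, so Theorem 3 implies $B_m(\delta)\le CB_m(\Phi_m)$. The design of Theorem 3(a) for $\delta$ therefore costs at most $C\delta$. ∎

### 5.3 The case of single allocation

*Proof of Proposition 5.* Define regular trips without the conditions on access and hops, which Claim 6 and Lemma 8 do not use. Let $\Lambda$ be a large constant.

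If a regular trip has $\|G(x)-x\|\ge\Lambda\delta$, then by Claim 6 the angle between $y-x$ and $G(x)-x$ has sine at most $2/\sqrt\Lambda$. Since $G(x)$ does not depend on $y$, these trips have mass at most $C/\sqrt\Lambda$. The same is true at the destination.

For large $\Lambda$, trips of mass at least $c_0/2$ therefore have both gateways within $\Lambda\delta$ of their endpoints. Let each of them mark the link between its gateways, which has length at least $d/2$ when $\delta$ is small. A link is marked by mass at most $C\delta^4$, and Lemma 8 completes the proof. ∎

## 6 Conclusions

For a fixed hop limit and in the range of Theorem 1, the flow-dependent hub-and-spoke problem reduces, up to constant factors, to the choice of a few length scales. Under fixed link charges, the classical hierarchies have the optimal order when detours are free. Once detours are priced, single allocation gains nothing in order over a complete graph, whereas under power costs every additional hop in a direction-dependent network improves the exponent.

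Two questions remain open. One is to find the leading constants. The other is to obtain bounds that are uniform in $m$ for an arbitrary concave cost, or for power costs when the access and detour allowances are of different orders.
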